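\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\one}[1]{\langle #1\rangle}

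\begin{document}
\title{Quantum Information Ordering with Many Copies:\\ A Blackwell Equivalence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a quantum form of Blackwell's equivalence theorem. Consider two pairs of finite-dimensional quantum states, each consisting of two states with a common support. The pairs have the same hypothesis-testing region for every number of copies if and only if quantum channels convert one into the other and back, possibly after one global transposition. It suffices to compare copy numbers up to a bound that depends only on the dimension. A single copy does not suffice, and neither do the R\'enyi divergences. When copies of one fixed qutrit pair are supplied as side information, testing also detects the transposition. For private encodings of a bit, with arbitrary supports, it follows that the performance in privatized hypothesis testing determines the mechanism up to channels and transposition. The proof combines perturbation theory at the edge of the testing region with Laurent's theorem on exponential Diophantine equations.
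\end{abstract}

\section{Introduction}\label{sec:intro}

A pair of probability distributions is completely described by the errors that can be achieved in testing one against the other. By Blackwell's theorem \cite{Blackwell}, two pairs with the same testing region can be converted into each other by stochastic maps. For this reason classical differential privacy can be studied entirely through hypothesis testing \cite{KOV}. Quantum differential privacy also constrains a testing region. Warsi, Dasgupta and Hayashi \cite{WDH} order pairs of quantum states by their regions and identify a most informative private pair. They emphasize that this order is not backed by a channel. This raises a basic question: how much of a quantum pair does hypothesis testing see?

We show that, with many copies, it sees everything except one global transposition. Let $\cR(\rho,\sigma)$ denote the testing region, and suppose that $\supp\rho=\supp\sigma$ and $\supp\rho'=\supp\sigma'$. Then
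\begin{equation}\label{eq:intro}
\cR(\rho^{\otimes n},\sigma^{\otimes n})=\cR(\rho'^{\otimes n},\sigma'^{\otimes n})\quad\text{for all }n
\end{equation}
holds if and only if $(\rho,\sigma)$ is interconvertible by quantum channels with $(\rho',\sigma')$ or with $(\rho'^T,\sigma'^T)$. The two alternatives parallel the unitary and antiunitary cases of Wigner's theorem.

The support condition says that each pair is $\varepsilon$-differentially private for some finite $\varepsilon$. It is automatic in the randomized-response model of \cite{WDH}, where an investigator receives $n$ copies of $\theta\rho+(1-\theta)\sigma$ and tests between two interior values of $\theta$. In that model our result covers all mechanisms, including those with $\delta>0$.

Earlier work approaches the question from four directions.
First, one-copy regions decide convertibility between qubit pairs \cite{AU}, but not in general \cite{Matsumoto}. The resulting order is studied in \cite{Jencova,BG}, and tensor-product inequalities for it are proved in \cite{NBHWX}.
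Second, there are complete criteria for convertibility \cite{Shmaya,Buscemi,Gour}. They quantify over all decision problems, or over all states of an auxiliary quantum system, and are not restricted to binary tests.
Third, Petz's theorem \cite{Petz} and its extension to positive maps by van Luijk and Wilming \cite{LW} produce a reverse map once a forward map is given.
The fourth direction is the closest to ours. Galke, van Luijk and Wilming \cite{GLW} ask whether equality of divergences alone forces interconvertibility. They prove this for the classical R\'enyi divergences, observe that the quantum R\'enyi families cannot detect transposition, and pose the problem of finding a sufficient family when antiunitaries are allowed. We are not aware of an earlier criterion, valid in every dimension, that uses only binary testing of the pair and its copies.

The difficulty is that \eqref{eq:intro} provides no map from which to start. Error exponents do not contain enough information either (Example~\ref{ex:renyi}). We therefore expand the Hockey-Stick divergence of $n$ copies at the largest likelihood ratio. Each Taylor coefficient is a signed sum of $n$-th powers of traces of certain noncommutative words. Varying $n$ reveals the values of these traces, but not which word has which value. We recover the labels by a Diophantine finiteness theorem and a strict positivity argument, up to reading every word backwards. This last ambiguity is the transposition.

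We obtain the following results.
\begin{itemize}
\item \emph{Equivalence theorem.} Many-copy regions determine a pair up to channels and transposition. In dimension at most $d$, it is enough to compare $n\le N(d)$ copies.
\item \emph{Fixed side information.} Binary tests assisted by copies of one fixed qutrit pair determine every pair with a common support up to channels alone.
\item \emph{Recovery without a forward map.} Many-copy dominance and equality of relative entropies imply equivalence up to transposition. Dominance alone does not imply the existence of even a positive map.
\item \emph{Privatized inference.} The regions of the privatized testing problem determine the mechanism in the same sense, with no support assumption.
\end{itemize}
Table~\ref{tab} compares the classical and quantum statements.

\begin{table}[h]
\caption{Which data determine a pair up to channels?}\label{tab}
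\centering
\begin{tabular}{|l|c|c|}
\hline
Data & Classical domain & Quantum domain\\ \hline
One-copy region & Yes \cite{Blackwell} & Between qubit pairs \cite{AU}; not in general (Example~\ref{ex:one})\\ \hline
R\'enyi divergences & Yes \cite{GLW} & No \cite{GLW}, even up to transposition (Example~\ref{ex:renyi})\\ \hline
Many-copy regions & Yes \cite{Blackwell} & Yes, up to transposition (Theorem~\ref{thm:main})\\ \hline
Regions with fixed side information & Yes \cite{Blackwell} & Yes (Theorem~\ref{thm:side})\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:not} collects definitions and facts, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:edge} develops the expansion at the edge of the region, which Section~\ref{sec:proof} uses to prove the theorems. Section~\ref{sec:app} gives the applications to ordering and privatized inference. The lemmas are proved in the Appendix.

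\section{Notations, Definitions and Facts}\label{sec:not}

All Hilbert spaces are finite-dimensional. We write $\bbN=\{0,1,\dots\}$ and let $\Nb=\bbN\cup\{\infty\}$ be its one-point compactification. Direct sums, tensor products, scalar multiples and transposes of pairs are taken componentwise. For a pair $\sX=(\rho,\sigma)$ of positive semidefinite matrices, put
\[
\varphi_{\sX}(t):=\tr(\rho-t\sigma)_+,\qquad t>0 .
\]
For states and $t\ge1$ this is the Hockey-Stick divergence $E_t(\rho\|\sigma)$.

\begin{definition}[Characteristic region and information order \cite{BG,WDH}]
For a pair of states $\sX=(\rho,\sigma)$, let
\[
\cR(\sX):=\{(\tr\Lambda\rho,\;1-\tr\Lambda\sigma):0\preceq\Lambda\preceq\bbI\}.
\]
We write $\sX\succeq_Q\sY$ if $\cR(\sX)\supseteq\cR(\sY)$. This is the same as dominance of the hypothesis testing divergence at every type-I error.
\end{definition}

\begin{definition}[Equivalence]
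Two pairs of states are equivalent, written $\sX\cong\sY$, if some completely positive trace-preserving (CP-TP) map sends $\sX$ to $\sY$ and another sends $\sY$ to $\sX$.
\end{definition}

A pair with a common support is equivalent to its restriction to that support. We therefore always represent such a pair by positive definite matrices. The basis used to define $\sX^T$ matters only up to a unitary.

\begin{definition}
A pair of Hermitian matrices is \emph{irreducible} if it has no nontrivial common invariant subspace. An irreducible pair is \emph{chiral} if it is not unitarily equivalent to its transpose.
\end{definition}

Chiral qutrit pairs exist. Take $\sigma\succ0$ diagonal with distinct eigenvalues and $\rho\succ0$ with $\rho_{12}\rho_{23}\rho_{31}\notin\bbR$. A unitary fixing $\sigma$ preserves this product, whereas transposition conjugates it.

\begin{fact}[\cite{BG}]\label{f:region}
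$\sX\succeq_Q\sY$ if and only if $\varphi_\sX\ge\varphi_\sY$ on $(0,\infty)$.
\end{fact}
\begin{proof}
The compact convex set of all $(\tr\Lambda\rho,\tr\Lambda\sigma)$ has support function $\tr(x\rho+y\sigma)_+$. For $xy\ge0$ this does not depend on the states. For $xy<0$ it is given by $\varphi_\sX$ and the identity $\tr(-H)_+=\tr H_+-\tr H$.
\end{proof}

\begin{fact}[Integral representation \cite{Frenkel,HT}]\label{f:frenkel}
For states with a common support,
\[
D(\rho\|\sigma)=\int_1^\infty\big(t^{-1}E_t(\rho\|\sigma)+t^{-2}E_t(\sigma\|\rho)\big)\,dt .
\]
\end{fact}

\begin{fact}[Finite-dimensional $*$-representations]\label{f:rep}
Every pair of Hermitian matrices is a direct sum of irreducible pairs, uniquely up to order and unitary equivalence. Given finitely many pairwise unitarily inequivalent irreducible pairs, there is a noncommutative polynomial that equals $\bbI$ on any chosen one and $0$ on the others.
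\end{fact}

An \emph{exponential polynomial} on $\bbR^m$ is a finite sum $g(\xi)=\sum_\omega g_\omega e^{-\langle\omega,\xi\rangle}$ with $\omega\in\bbR^m$ and constants $g_\omega\in\bbC$. The vectors $\omega$ with $g_\omega\ne0$ are its \emph{frequencies}.

\begin{fact}\label{f:exp}
If an exponential polynomial vanishes on a translate of a full-rank lattice, or on $\bbN^m$ outside finitely many affine hyperplanes, then all its coefficients vanish.
\end{fact}
\begin{proof}
After an affine change of variables, the set contains arbitrarily large discrete cubes. Apply the Vandermonde determinant in one variable at a time.
\end{proof}

\begin{fact}[Laurent \cite{Laurent}]\label{f:laurent}
The zeros in $\bbZ^m$ of an exponential polynomial form a finite union of cosets of subgroups of $\bbZ^m$.
\end{fact}
This form also follows from the unit equation theorem \cite{ESS}. Split a vanishing sum into minimal vanishing subsums. By that theorem, the ratios of the terms within each subsum take finitely many values. Prescribing these ratios defines a coset on which the whole sum vanishes.

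\section{Characteristic Regions of Tensor Powers}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $d$ there is an integer $N(d)$ with the following property. Let $\sX$ and $\sY$ be pairs of states in dimensions at most $d$, each with a common support. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\cR(\sX^{\otimes n})=\cR(\sY^{\otimes n})$ for all $n\ge1$.
\item The same equality holds for all sufficiently large $n$.
\item The same equality holds for all $n\le N(d)$.
\item $\sX\cong\sY$ or $\sX\cong\sY^T$.
\end{enumerate}
\end{theorem}

Side information removes the transposition. It can be fixed once and for all, independently of the pairs and of their dimensions.

\begin{theorem}\label{thm:side}
Fix an irreducible pair $\sA$ of positive definite states in dimension at least $2$. For pairs of states $\sX$ and $\sY$, each with a common support, consider the condition
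\begin{equation}\label{eq:side}
\cR(\sX\otimes\sA^{\otimes n})=\cR(\sY\otimes\sA^{\otimes n})\quad\text{for all }n\ge0 .
\end{equation}
If $\sA$ is chiral, then \eqref{eq:side} holds if and only if $\sX\cong\sY$. Otherwise it holds if and only if $\frac12(\sX\oplus\sX^T)\cong\frac12(\sY\oplus\sY^T)$.
\end{theorem}

Thus, for a chiral $\sA$, the quantities $\varphi_{\sX\otimes\sA^{\otimes n}}(t)$ obey data processing and form a sufficient family for CP-TP interconvertibility. Both theorems are proved in Section~\ref{sec:proof}.

\section{The Edge of the Characteristic Region}\label{sec:edge}

\subsection{The algebra of pairs}

In Sections~\ref{sec:edge} and~\ref{sec:proof}, a pair consists of positive definite matrices, not necessarily normalized. We combine the block decomposition of Koashi and Imoto \cite{KI} with the semiring view of dichotomies \cite{PVW}.

Let $\fA$ be the real vector space whose basis consists of the unitary equivalence classes of irreducible pairs $(\rho,\sigma)$ with $\tr\sigma=1$. By Fact~\ref{f:rep}, a pair $\sX=\bigoplus_iw_i\sB_i$, with basis elements $\sB_i$ and weights $w_i>0$, has a well-defined class $[\sX]=\sum_iw_i\sB_i$. We call an element \emph{positive} if its coefficients are nonnegative. A nonzero positive element is the class of a pair.

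The rule $[\sX][\sY]=[\sX\otimes\sY]$ makes $\fA$ a commutative algebra, and transposition $x\mapsto x^T$ is an automorphism. The map $\sX\mapsto\varphi_\sX$ extends to a linear map $x\mapsto\varphi_x$ on $\fA$. Write $\one{c}$ for the one-dimensional pair $(c,1)$. It is invertible, $\one1$ is the unit, and
\begin{equation}\label{eq:shift}
\varphi_{\one{c}x}(t)=c\,\varphi_x(t/c),\qquad \varphi_{x^T}=\varphi_x .
\end{equation}
For pairs of states,
\begin{equation}\label{eq:class}
[\sX]=[\sY]\ \Longrightarrow\ \sX\cong\sY .
\end{equation}
Indeed, measure which irreducible block of $\sX$ is occupied. Then move the state unitarily into a block of $\sY$ of the same type, chosen with probability proportional to its weight. The reverse channel is built in the same way.

Let $\fB\subset\fA$ be spanned by the basis elements with $\rho\preceq\sigma$. Let $\fJ\subset\fB$ be spanned by those for which $\sigma-\rho$ is positive definite. Then $\fB$ is a subalgebra and $\fJ$ is an ideal of $\fB$. We write $x\equiv y$ for $x-y\in\fJ$. For every nonzero $x\in\fA$ there is a $c>0$ with $\one{c}x\in\fB\setminus\fJ$.

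Call $x\in\fB$ \emph{flat} if $\varphi_x$ vanishes on some interval $(1-\eta,1]$. All elements of $\fJ$ are flat.

\subsection{Word traces}

For a pair with $\rho\preceq\sigma$, define
\[
T:=\sigma^{-1/2}\rho\,\sigma^{-1/2},\qquad S:=\sigma^{-1},\qquad P:=T^\infty:=\lim_{k\to\infty}T^k .
\]
Thus $P$ projects onto $\ker(\bbI-T)$. Let $W$ be the inverse of $PSP$ on the range of $P$, extended by zero. All powers of $W$ are taken on that range, so that $W^0=P$ and $W^{-1}=PSP$.

\begin{definition}
A \emph{link} is one of the formal words $\bbI$, $S$, or $SW^qS$ with $q\ge1$. A \emph{shape} of length $m$ is a tuple $L=(L_1,\dots,L_m)$ of links containing, in total, exactly one more letter $W$ than letters $S$. For $k\in\Nb^m$, put
\[
\chi_{L,k}:=\tr\big[T^{k_1}L_1T^{k_2}L_2\cdots T^{k_m}L_m\big].
\]
The \emph{chain} is the shape $(S,\dots,S,SW^{m+2}S)$. Its trace is denoted by
\[
f_k:=\tr\big[W^{m+2}\,S\,T^{k_1}S\cdots T^{k_m}S\big].
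\]
\end{definition}

These traces are additive under direct sums and multiplicative under tensor products. They scale by $w$ when the pair is multiplied by $w$, and they vanish if $P=0$. Hence each $\chi_{L,k}$ is an algebra homomorphism $\fB\to\bbC$ that vanishes on $\fJ$.

Allowing real exponents makes $\xi\mapsto\chi_{L,\xi}(x)$ an exponential polynomial with frequencies in $\bbR^m_{\ge0}$. For the chain we denote this function by $f^{(m)}(x)$. If $k^{\rm rev}$ is $k$ read backwards, then $f_k(x^T)=f_{k^{\rm rev}}(x)$.

We write $e_x:=f^{(1)}(x)$. If $a$ is the class of a pair and $P_\tau$ are the spectral projections of $T$, then
\begin{equation}\label{eq:e}
e_a(\xi)=\tr W+\sum_{\tau<1}\tau^\xi\,\tr[W^3SP_\tau S],
\end{equation}
and all coefficients are nonnegative.

A positive $a\in\fB$ is \emph{active} if it contains a basis element of dimension at least $2$ that lies outside $\fJ$. This is equivalent to $(\bbI-P)SP\ne0$. Indeed, in such a block the range of $P$ is a proper nonzero $T$-invariant subspace, so it is not $S$-invariant. In every other block $P$ is $0$ or $\bbI$. By \eqref{eq:e}, $e_a$ is strictly decreasing if $a$ is active, and constant otherwise.

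\subsection{Four lemmas}

The first lemma says that the labelled chain traces determine an element modulo $\fJ$.

\begin{lemma}\label{l:sep}
If $x\in\fB\setminus\fJ$, then $f^{(m)}(x)\ne0$ for all large $m$. Consequently, $\fA$ has no zero divisors.
\end{lemma}
\begin{proof}Appendix~\ref{a:sep}.\end{proof}

The second lemma connects the traces to testing. For a function $H$ on $\Nb^m$, put $\nabla H(k):=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}H(k^I)$, where $k^I$ is $k$ with the entries in $I$ replaced by $\infty$.

\begin{lemma}\label{l:taylor}
For $x\in\fB$ and small $s\ge0$ there is a convergent expansion $\varphi_x(1-s)=\sum_{l\ge1}\kappa_l(x)s^l$, with $\kappa_1(x)=e_x(\infty)$. For every $m\ge1$ there are a finite set $\cL_m$ of shapes of length $m$ and rational numbers $\nu_L$, independent of $x$, such that
\begin{equation}\label{eq:kappa}
\kappa_{m+1}(x)=\sum_{L\in\cL_m}\nu_L\sum_{k\in\bbN^m}\nabla\chi_{L,k}(x).
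\end{equation}
No two shapes in $\cL_m$ are cyclic rotations of each other. The chain belongs to $\cL_m$ and has coefficient $(-1)^{m-1}$.
\end{lemma}
\begin{proof}Appendix~\ref{a:taylor}.\end{proof}

Varying the number of copies isolates the words that share a given value. Below, a term $nx^{n-1}$ is read as $0$ when $n=0$.

\begin{lemma}\label{l:extract}
Let $x_j,y_j,z_j\in\fB$ be finitely many elements such that $\sum_j(y_jx_j^n+nz_jx_j^{n-1})$ is flat for every $n\ge0$. Fix $m\ge1$. Let $v\in\bbC$ differ from $\chi_{L,k}(x_j)$ for all $j$, all $L\in\cL_m$ and all $k\in\Nb^m\setminus\bbN^m$. Then the set $F$ of triples $(j,L,k)$ with $L\in\cL_m$ and $\chi_{L,k}(x_j)=v$ is finite, and
\[
\sum_{(j,L,k)\in F}\nu_L\,\chi_{L,k}(y_j)=0,\qquad \sum_{(j,L,k)\in F}\nu_L\,\chi_{L,k}(z_j)=0 .
\]
\end{lemma}
\begin{proof}Appendix~\ref{a:extract}.\end{proof}

The last lemma is the main step. The value of a generic long chain identifies the word up to reversal.

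\begin{lemma}\label{l:match}
Let $a,b\in\fB$ be active with $e_a=e_b$; the case $a=b$ is allowed. For every sufficiently large $m$, the following holds, possibly after exchanging $a$ and $b$ (the choice may depend on $m$). There is a finite union $\mathcal H\subset\bbR^m$ of affine hyperplanes such that every $k\in\bbN^m\setminus\mathcal H$ satisfies $k\ne k^{\rm rev}$ and has this property: if
\[
\chi_{L,k'}(b)=f_k(a)\qquad\text{with } L\in\cL_m,\ k'\in\Nb^m,
\]
then $L$ is the chain and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $k'=k$ and $f^{(m)}(b)=f^{(m)}(a)$;
\item $k'=k^{\rm rev}$ and $f^{(m)}(b^T)=f^{(m)}(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}Appendix~\ref{a:match}.\end{proof}

\section{From Characteristic Regions to Channels}\label{sec:proof}

\subsection{Rigidity at the edge}

\begin{proposition}\label{p:nonlin}
Let $a,b\in\fB$ be positive, with $a$ active. If $a^n-b^n$ is flat for all $n\ge1$, then $a\equiv b$ or $a\equiv b^T$.
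\end{proposition}
\begin{proof}
We use Lemma~\ref{l:extract} with $(x_1,y_1)=(a,1)$, $(x_2,y_2)=(b,-1)$ and $z_1=z_2=0$.

Comparing $\kappa_1$ gives $e_a(\infty)=e_b(\infty)$. For $m=1$ the chain is the only shape. Each value $e_a(k)$ with $k\in\bbN$ exceeds the common limit, so Lemma~\ref{l:extract} shows that it is also a value of $e_b$ on $\bbN$. Hence $b$ is active, and the same argument applies with $a$ and $b$ exchanged. Two strictly decreasing sequences with the same set of values coincide. By Fact~\ref{f:exp}, $e_a=e_b$.

Now let $m$ be large. Name $a$ and $b$ as Lemma~\ref{l:match} requires, and apply that lemma to both $(a,a)$ and $(a,b)$. Take $k$ outside both exceptional sets and put $v=f_k(a)$. Then $v$ satisfies the hypothesis of Lemma~\ref{l:extract}, and every triple in $F$ has the chain as its shape. The chain has a nonzero coefficient, so $F$ contains equally many triples for $a$ and for $b$. It contains at least one for $a$, hence at least one for $b$. Therefore $f^{(m)}(a)$ equals $f^{(m)}(b)$ or $f^{(m)}(b^T)$.

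Each of these two conclusions is symmetric in $a$ and $b$, and one of them holds for infinitely many $m$. Lemma~\ref{l:sep} finishes the proof.
\end{proof}

\begin{proposition}\label{p:lin}
Let $a\in\fB$ be active and let $y,z\in\fB$. Suppose that $ya^n+nza^{n-1}$ is flat for all $n\ge0$. If $a\not\equiv a^T$, then $y\equiv z\equiv0$. If $a\equiv a^T$, then $y+y^T\equiv z+z^T\equiv0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{l:match} with $b=a$, and take $m$ large and $k\notin\mathcal H$.

If $a\not\equiv a^T$, then $f^{(m)}(a)\neq f^{(m)}(a^T)$ by Lemma~\ref{l:sep}. The chain with exponents $k$ is then the only word with value $f_k(a)$, and Lemma~\ref{l:extract} gives $f_k(y)=f_k(z)=0$.

If $a\equiv a^T$, the words with this value are the two chains with exponents $k$ and $k^{\rm rev}$. In this case Lemma~\ref{l:extract} gives $f_k(y+y^T)=f_k(z+z^T)=0$.

In both cases Fact~\ref{f:exp} extends the vanishing to all of $\bbR^m$, and Lemma~\ref{l:sep} gives the claim.
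\end{proof}

\subsection{Rigidity of the whole pair}

Proposition~\ref{p:nonlin} sees only the blocks that reach the largest likelihood ratio. We now use those blocks as side information to identify the others.

\begin{proposition}\label{p:global}
If $a,b\in\fA$ are positive and $\varphi_{a^n}=\varphi_{b^n}$ for all $n\ge1$, then $a=b$ or $a=b^T$.
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to an active element.} Let $g$ be the common one-dimensional part of $a$ and $b$: its coefficient at each $\one c$ is the smaller of their two coefficients. We have
\[
(a-g)^n-(b-g)^n=\sum_{i=1}^n\binom ni(a^i-b^i)(-g)^{n-i}.
\]
By \eqref{eq:shift}, the hypothesis passes to $a-g$ and $b-g$. Since $g^T=g$, we may assume $g=0$.

If $a=b=0$ we are done. Otherwise multiply both by a suitable $\one c$, so that $a,b\in\fB$ and at least one lies outside $\fJ$. On positive elements, $\kappa_1=\tr W$ is positive exactly outside $\fJ$. So both lie outside $\fJ$. At most one of them contains $\one1$, and therefore one of them, say $a$, is active. By Proposition~\ref{p:nonlin}, after replacing $b$ by $b^T$ if necessary, we have $a\equiv b$.

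\emph{Step 2: the case $a\not\equiv a^T$.} Suppose $a\ne b$, and choose $c$ with $y:=\one c(a-b)\in\fB\setminus\fJ$. For $n\ge0$,
\[
\one c(a^{n+1}-b^{n+1})=y\sum_{i=0}^na^ib^{n-i}\equiv(n+1)\,ya^n .
\]
The left side has $\varphi=0$, so $ya^n$ is flat. Proposition~\ref{p:lin} gives $y\in\fJ$, a contradiction. Hence $a=b$.

\emph{Step 3: the case $a\equiv a^T$.} Put $r=\frac12(a+a^T)$ and $j=\frac14(a-a^T)^2$, and define $r',j'$ from $b$ in the same way. These four elements are fixed by transposition. They satisfy $r\equiv r'\equiv a$ and $j\equiv j'\equiv0$. Moreover,
\[
\tfrac12\big(a^n+(a^T)^n\big)=p_n(r,j),\qquad p_n(r,j):=\sum_i\binom n{2i}r^{n-2i}j^i .
\]
By \eqref{eq:shift}, the element $p_n(r,j)-p_n(r',j')$ has $\varphi=0$.

Suppose $(r,j)\ne(r',j')$. Choose $c$ so that $y:=\one c(r-r')$ and $z:=\frac12\one c(j-j')$ lie in $\fB$ but not both in $\fJ$. Write
\[
p_{n+1}(r,j)-p_{n+1}(r',j')=(r-r')U+(j-j')V,
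\]
where the divided differences $U,V$ are polynomials in $r,j,r',j'$. Modulo $\fJ$ they equal the partial derivatives of $p_{n+1}$ at $(a,0)$, so $U\equiv(n+1)a^n$ and $V\equiv\binom{n+1}2a^{n-1}$. Multiplying by $\one c/(n+1)$ shows that $ya^n+nza^{n-1}$ is flat for all $n\ge0$. Since $y^T=y$ and $z^T=z$, Proposition~\ref{p:lin} gives $y,z\in\fJ$, a contradiction.

Thus $a+a^T=b+b^T$ and $(a-a^T)^2=(b-b^T)^2$. By Lemma~\ref{l:sep} there are no zero divisors, so $a-a^T=\pm(b-b^T)$. Hence $a=b$ or $a=b^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Channels cannot enlarge a region, and transposition preserves it. So (iv) implies (i), which implies (ii) and (iii).

Assume (ii) for $n\ge n_0$, and put $a=[\sX]$ and $b=[\sY]$. Apply Fact~\ref{f:region} and Proposition~\ref{p:global} to $a^{n_0}$ and $b^{n_0}$. After transposing $\sY$ if necessary, we get $a^{n_0}=b^{n_0}$. The element $\sum_{i<n_0}a^ib^{n_0-1-i}$ is positive and nonzero, so Lemma~\ref{l:sep} gives $a=b$. Now \eqref{eq:class} gives (iv).

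The existence of an $N(d)$ for which (iii) implies (iv) is deduced from this in Appendix~\ref{a:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Choose $c$ so that the basis element $a=\one c[\sA]$ lies in $\fB\setminus\fJ$. It is active, and $a\not\equiv a^T$ exactly when $\sA$ is chiral. Put $x=[\sX]-[\sY]$. Condition \eqref{eq:side} says that $\varphi_{xa^n}=0$ for all $n\ge0$.

Suppose $\sA$ is chiral and \eqref{eq:side} holds. If $x\neq0$, some $y=\one{c'}x$ lies in $\fB\setminus\fJ$, contradicting Proposition~\ref{p:lin}. So $x=0$ and $\sX\cong\sY$.

Suppose $\sA$ is not chiral. Then $a=a^T$, so $\varphi_{(x+x^T)a^n}=2\varphi_{xa^n}$. If \eqref{eq:side} holds, the same argument applied to $x+x^T$ gives $x+x^T=0$, and \eqref{eq:class} applies.

The converses follow from data processing and, in the second case, from the identity just used.
\end{proof}

The chiral case of this proof also shows that $\sX\cong\sY$ implies $[\sX]=[\sY]$, which is the uniqueness statement of \cite{KI}. In particular, a chiral pair is not equivalent to its transpose. The second alternative in Theorem~\ref{thm:main}(iv) is therefore necessary. The next examples show that two natural weaker sets of data do not suffice.

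\begin{example}[One copy]\label{ex:one}
Let $\sX=\frac13(\bbI+\frac12J_x,\;\bbI+\frac12J_z)$, where $J_x,J_z$ are the spin-one matrices. Let $\sY$ be given by the same formula, with $J_x,J_z$ replaced by the corresponding Pauli matrices padded with a zero row and column. In both cases $J_x-tJ_z$ has eigenvalues $0$ and $\pm\sqrt{1+t^2}$, so $\cR(\sX)=\cR(\sY)$. But $\sX$ is irreducible, while $\sY=\sY^T$ has blocks of dimensions $2$ and $1$. Hence (iv) fails.
\end{example}

\begin{example}[R\'enyi divergences]\label{ex:renyi}
Let $\sA$ be a chiral pair of states with class $a$. The pairs $\sA\otimes\sA$ and $\sA\otimes\sA^T$ agree on every additive divergence that is invariant under transposition. These include all Petz and sandwiched R\'enyi divergences. However, $aa^T$ is fixed by transposition, and $a^2\neq aa^T$ by Lemma~\ref{l:sep}. So (iv) fails, and the regions of the two pairs differ at some finite number of copies.
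\end{example}

\section{Quantum Information Ordering and Privatized Inference}\label{sec:app}

\subsection{Many-copy ordering of informativeness}

Theorem~\ref{thm:main} says that the relation ``$\sX^{\otimes n}\succeq_Q\sY^{\otimes n}$ for all $n$'' is antisymmetric up to channels and transposition. Relative entropy is strictly monotone for this relation. This gives a version of Petz's equality theorem in which no map is assumed.

\begin{corollary}\label{c:petz}
Let $\sX=(\rho,\sigma)$ and $\sY=(\rho',\sigma')$ be as in Theorem~\ref{thm:main}. Suppose that $\sX^{\otimes n}\succeq_Q\sY^{\otimes n}$ for all large $n$, or for all $n\le N(d)$. If $D(\rho\|\sigma)=D(\rho'\|\sigma')$, then $\sX\cong\sY$ or $\sX\cong\sY^T$.
\end{corollary}
\begin{proof}
For each such $n$, both terms of the integrand in Fact~\ref{f:frenkel} are ordered pointwise. The integrals agree because relative entropy is additive. By continuity the terms agree, so the regions agree. Apply Theorem~\ref{thm:main}.
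\end{proof}

Dominance alone does not give a map, so Theorem~\ref{thm:main} has no one-way version.

\begin{example}
Take two pure qubit states with squared overlap $1/2$, and depolarize them slightly to obtain $\sY=(\rho',\sigma')$. By compactness, if the noise is small enough, no $\omega\succeq0$ of trace $1/8$ lies below both states. Choose $\Gamma$ with $\rho'\preceq\Gamma\sigma'$ and $\sigma'\preceq\Gamma\rho'$, and choose $s\in(0,1)$ with $\Gamma^s<2$.

Let $\sX=(p,q)$ be the classical pair with $p=\frac18(7(1-\eta),1,7\eta)$ and $q$ its reversal. For small $\eta>0$ and $1\le t\le\Gamma^n$,
\[
1-\varphi_{\sX^{\otimes n}}(t)\overset{(a)}\le\Big(\Gamma^s\sum_ip_i^{1-s}q_i^s\Big)^n\overset{(b)}\le4^{-n}\le1-\sqrt{1-2^{-n}}\overset{(c)}\le1-\varphi_{\sY^{\otimes n}}(t).
\]
Here $(a)$ uses $\min(u,v)\le u^{1-s}v^s$, $(b)$ holds because the sum tends to $1/8$ as $\eta\to0$, and $(c)$ is data processing from the pure states. For $t>\Gamma^n$ we have $\varphi_{\sY^{\otimes n}}(t)=0$. The range $t<1$ follows by exchanging the hypotheses. So $\sX^{\otimes n}\succeq_Q\sY^{\otimes n}$ for all $n$. Yet no positive trace-preserving map sends $\sX$ to $\sY$, because the image of the middle letter would supply an operator $\omega$ as above.
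\end{example}

\subsection{Privatized hypothesis testing}

In the model of \cite[Section V]{WDH}, a respondent encodes a private bit as $\rho$ or $\sigma$. An investigator who collects $n$ responses holds $\rho_\theta^{\otimes n}$, where $\rho_\theta=\theta\rho+(1-\theta)\sigma$.

\begin{corollary}\label{c:priv}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be arbitrary pairs of states in dimensions at most $d$, and fix $0<\theta_0<\theta_1<1$. Then
\[
\cR(\rho_{\theta_0}^{\otimes n},\rho_{\theta_1}^{\otimes n})=\cR(\rho_{\theta_0}'^{\otimes n},\rho_{\theta_1}'^{\otimes n})\quad\text{for all }n\le N(d)
\]
if and only if $(\rho,\sigma)$ is equivalent to $(\rho',\sigma')$ or to $(\rho'^T,\sigma'^T)$.
\end{corollary}
\begin{proof}
The states $\rho_{\theta_0}$ and $\rho_{\theta_1}$ have a common support, and $\rho,\sigma$ are fixed linear combinations of them. So a linear map converts the mixtures exactly when it converts the original pairs. Apply Theorem~\ref{thm:main}.
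\end{proof}

Thus two mechanisms that perform equally in this one testing problem perform equally in every decision problem about $\theta$, at every sample size. Passing to mixtures in Theorem~\ref{thm:side} likewise gives a sufficient family for CP-TP interconvertibility of arbitrary pairs.

\section{Conclusion}

The equivalence part of Blackwell's theorem holds for quantum pairs with a common support, provided that many copies are tested and one global transposition is allowed. Its one-way part fails even then. Two questions are left open. We obtain no explicit bound on $N(d)$, and we do not know whether it can be independent of $d$. For unequal supports we treat the mixtures of Corollary~\ref{c:priv}, but we do not decide whether \eqref{eq:intro} itself suffices.

\appendix

\subsection{Proof of Lemma~\ref{l:sep}}\label{a:sep}

Suppose that $x=\sum_\sB x_\sB\sB\in\fB$ has $f^{(m)}(x)=0$ for infinitely many $m$. Since $PSW=P$, we have $f_{(k,\infty)}=f_k$. Hence $f_k(x)=0$ for tuples $k$ of every length. This includes length zero, where the trace is $\tr W^2S$.

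For a basis element $\sB\notin\fJ$, take an orthonormal eigenbasis $\{v\}$ of $W$ in the range of $P$, with eigenvalues $w_v>0$. Then
\[
f_k(\sB)=\sum_vw_v\,\langle v|(w_vS)T^{k_1}(w_vS)\cdots T^{k_m}(w_vS)|v\rangle .
\]
Zero exponents are allowed, and we have $Tv=v$ and $\langle v|w_vS|v\rangle=1$. So these expressions cover all monomials in $T$ and $w_vS$. It follows that
\begin{equation}\label{eq:sep}
\sum_{\sB\notin\fJ}x_\sB\sum_vw_v\,\langle v|p(T_\sB,w_vS_\sB)|v\rangle=0
\end{equation}
for every noncommutative polynomial $p$.

The pair $(T_\sB,wS_\sB)$ generates the same algebra as $\sB$, so it is irreducible. It determines $\sB/w$, and hence both $w$ and $\sB$, because basis elements have $\tr\sigma=1$. Distinct choices of $(\sB,w)$ therefore give inequivalent pairs. By Fact~\ref{f:rep}, we can choose $p$ equal to $\bbI$ on one of them and $0$ on the others. Then \eqref{eq:sep} gives $x_\sB=0$. Thus $x\in\fJ$, which proves the first claim.

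Given nonzero $x,y\in\fA$, multiply them by invertible elements so that both lie in $\fB\setminus\fJ$. For large $m$, $f^{(m)}(xy)=f^{(m)}(x)f^{(m)}(y)$ is a product of nonzero analytic functions. So $xy\ne0$. \qed

\subsection{Proof of Lemma~\ref{l:taylor}}\label{a:taylor}

By linearity it suffices to treat a pair with $K:=\sigma-\rho\succeq0$. We use the contour method of \cite[Chapter II]{Kato}.

Fix a small circle about $0$ that separates it from the nonzero eigenvalues of $-K$. The matrix $s\sigma-K$ is congruent to $s\bbI-(\bbI-T)$. For small $s>0$ it thus has exactly $\operatorname{rank}P=\dim\ker K$ positive eigenvalues, and these are the eigenvalues inside the circle. With $Q=(z+K)^{-1}$, their sum is
\[
\varphi(1-s)=\frac1{2\pi i}\oint z\tr(z+K-s\sigma)^{-1}dz=\sum_{l\ge1}\frac{s^l}{2\pi i}\oint z\tr\big[Q(\sigma Q)^l\big]dz .
\]
Since $\frac{d}{dz}\tr(\sigma Q)^l=-l\tr[Q(\sigma Q)^l]$, integration by parts gives
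\begin{equation}\label{eq:res}
\kappa_l=\frac1l\operatorname*{Res}_{z=0}\tr\big(\sigma(z+K)^{-1}\big)^l=\frac1l\operatorname*{Res}_{z=0}\tr(\bbI-T+zS)^{-l}.
\end{equation}

Put $G:=\sum_{k\ge0}(T^k-P)$ and $\tilde S:=S-SWS$. Then $G$ inverts $\bbI-T$ on the kernel of $P$, and $GW=WG=0$. Block inversion with respect to $P$ gives
\[
(\bbI-T+zS)^{-1}=\sum_{p\ge0}z^{p-1}Y_p,
\]
where
\[
Y_0=W,\qquad Y_p=(-1)^{p-1}(\bbI-WS)\,G(\tilde SG)^{p-1}(\bbI-SW)\quad(p\ge1).
\]
Hence $\kappa_1=\tr W$, and
\[
\kappa_{m+1}=\frac1{m+1}\sum_{p_0+\dots+p_m=m}\tr[Y_{p_0}\cdots Y_{p_m}].
\]

Each product contains exactly $m$ factors $G$. Between two cyclically consecutive factors stands either $\tilde S$, or $(\bbI-SW)$ and $(\bbI-WS)$ separated by $j\ge0$ factors $W$. Because $GW=WG=0$, the latter expression may be replaced by $\bbI+SW^2S$ if $j=0$, and by $SW^{j+2}S$ if $j\ge1$. In every monomial of $Y_p$, the number of letters $W$ minus the number of letters $S$ is $1-p$. So the total excess is $1$. Expanding and collecting cyclic rotations, we obtain
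\[
\kappa_{m+1}=\sum_{L\in\cL_m}\nu_L\tr[GL_1\cdots GL_m].
\]

The link $S$ arises only inside a factor $Y_p$. So $m-1$ such links require that one $p_i$ equal $m$. There are $m+1$ such tuples, and each contributes the chain once, with sign $(-1)^{m-1}$. Substituting the series for $G$ gives \eqref{eq:kappa}. \qed

\subsection{Proof of Lemma~\ref{l:extract}}\label{a:extract}

The functions $k\mapsto\chi_{L,k}(x_j)$ are continuous on the countable compact space $\Nb^m$. So the set $\mathcal K\subset\bbC$ of all their values is compact and countable, and $\bbC\setminus\mathcal K$ is connected. If infinitely many distinct triples had values tending to $v$, a subsequence would converge to a triple with an infinite exponent and value $v$. This is excluded. Hence $F$ is finite, and a small closed disc about $v$ contains no other point of $\mathcal K$.

Let $\tau_1,\dots,\tau_A\in(0,1)$ include all eigenvalues other than $1$ of the finitely many matrices $T$ involved, and let $\tau$ be their maximum. Every trace under consideration is a polynomial in the vectors $u_i=(\tau_1^{k_i},\dots,\tau_A^{k_i})\in[0,1]^A$, where $u_i=0$ corresponds to $k_i=\infty$. If $H$ is a smooth function of $(u_1,\dots,u_m)$, the fundamental theorem of calculus, applied once in each $u_i$, gives
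\begin{equation}\label{eq:diff}
|\nabla H(k)|\le A^m\,\|H\|_{C^m}\,\tau^{k_1+\dots+k_m}.
\end{equation}

For $\zeta\notin\mathcal K$, define
\[
\Phi(\zeta):=\sum_{j}\sum_{L\in\cL_m}\nu_L\sum_{k\in\bbN^m}\nabla\left[\frac{\chi_{L,k}(y_j)}{\zeta-\chi_{L,k}(x_j)}+\frac{\chi_{L,k}(z_j)}{(\zeta-\chi_{L,k}(x_j))^2}\right].
\]
Let $\zeta$ range over a compact set disjoint from $\mathcal K$. Choose a smooth $\psi$ on $\bbC$ that equals $1$ on $\mathcal K$ and vanishes near that compact set. Multiplying the bracket by $\psi(\chi_{L,k}(x_j))$ does not change its values on $\Nb^m$. It also makes the bracket a smooth function of the $u_i$, with $C^m$ norm bounded uniformly in $\zeta$. By \eqref{eq:diff}, the series converges locally uniformly, so $\Phi$ is holomorphic on $\bbC\setminus\mathcal K$.

For large $|\zeta|$, the expansion of the bracket in powers of $1/\zeta$ converges in $C^m([0,1]^{Am})$. By \eqref{eq:diff}, multiplicativity and \eqref{eq:kappa},
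\[
\Phi(\zeta)=\sum_{n\ge0}\zeta^{-n-1}\,\kappa_{m+1}\Big(\sum_j(y_jx_j^n+nz_jx_j^{n-1})\Big)=0 .
\]
So $\Phi$ vanishes on all of $\bbC\setminus\mathcal K$. Integrating $\Phi(\zeta)$ and $(\zeta-v)\Phi(\zeta)$ term by term around the small disc gives the two identities. \qed

\subsection{Proof of Lemma~\ref{l:match}}\label{a:match}

Take $m\ge5$, and realize $a$ and $b$ by pairs.

\emph{Step 1: one-point and two-point values.} Consider a shape $L$ with no link $\bbI$. Put $q_i=q$ if $L_i=SW^qS$, and $q_i=1$ if $L_i=S$. In both cases,
\[
L_iP=SW^{q_i-1},\qquad PL_i=W^{q_i-1}S,\qquad PL_iP=W^{q_i-2}.
\]
The definition of a shape says that $\sum_i(q_i-2)=1$. It follows that
\begin{equation}\label{eq:onept}
\chi_{L,(\infty,\dots,\infty,\xi,\infty,\dots,\infty)}(b)=\tr[T^\xi SW^3S]=e_b(\xi),
\end{equation}
whatever the position of $\xi$.

For $i<j$, let $D_{ij}(L,b)$ be the value of $\chi_{L,k}(b)$ when $k_i=k_j=0$ and all other exponents are infinite. Put $p_{ij}=2+\sum_{i\le l<j}(q_l-2)$. The two cyclic arcs between $i$ and $j$ reduce to $SW^{p_{ij}}S$ and $SW^{5-p_{ij}}S$, except when an arc consists of the single link $S$. Therefore
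\begin{equation}\label{eq:twopt}
D_{ij}(L,b)=\begin{cases}U_b:=\tr[W^4S^3],&\text{if one arc is the single link }S,\\ C_b(p_{ij}),&\text{otherwise,}\end{cases}
\end{equation}
where $C_b(p):=\tr[W^pS^2W^{5-p}S^2]$. In the first case $p_{ij}\in\{1,4\}$.

In an eigenbasis of $W$ on the range of $P$,
\[
C_b(p)=\sum_{v,v'}(w_vw_{v'})^{5/2}\,|\langle v|S^2|v'\rangle|^2\cosh\Big(\big(p-\tfrac52\big)\ln\frac{w_v}{w_{v'}}\Big).
\]
So $C_b$ is convex and symmetric about $5/2$. It is either constant, or strictly increasing and unbounded in $|p-5/2|$. Moreover,
\begin{equation}\label{eq:strict}
U_b-C_b(1)=\tr\big[W^2S\,(S-SWS)\,SW^2\big]>0 .
\end{equation}
To see the strict inequality, note that the Schur complement $S-SWS$ is positive semidefinite, and that its kernel is the range of $P$ because $S\succ0$. Since $b$ is active, $(\bbI-P)SP\ne0$, so the trace is positive. All of these statements also hold for $a$.

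\emph{Step 2: the chain is extremal.} Let $\Sigma(L,b):=\sum_{i<j}D_{ij}(L,b)$, and let $\ell$ be the number of links equal to $S$. By \eqref{eq:twopt},
\[
\Sigma(L,b)=\sum_{i<j}C_b(p_{ij})+\ell\,\big(U_b-C_b(1)\big).
\]
The first sum is a convex function of $q$ on the simplex $\{q_i\ge1,\ \sum_iq_i=2m+1\}$. It is invariant under cyclic rotation, because $C_b(p)=C_b(5-p)$. The vertices of the simplex are the rotations of $(1,\dots,1,m+2)$, so the chain maximizes this sum. Also $\ell\le m-1$, with equality only for rotations of the chain. By \eqref{eq:strict}, every $L\in\cL_m$ with no link $\bbI$ satisfies
\begin{equation}\label{eq:extremal}
\Sigma(L,b)\le\Sigma(\text{chain},b),\quad\text{with equality only for the chain.}
\end{equation}
Exchange $a$ and $b$ if necessary, so that $\Sigma(\text{chain},a)\ge\Sigma(\text{chain},b)$.

\emph{Step 3: a generic coincidence is an identity.} Fix $L\in\cL_m$ and the set of positions at which $k'$ is infinite. Then $\chi_{L,k'}(b)$ is an exponential polynomial $g(y)$ in the remaining $m'\le m$ exponents. By Fact~\ref{f:laurent}, the solutions $(k,y)\in\bbZ^{m+m'}$ of $f_k(a)=g(y)$ form finitely many cosets.

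For each coset whose projection to the $k$ coordinates has rank less than $m$, put into $\mathcal H$ a hyperplane containing that projection. Do this for all the finitely many choices of $L$ and of infinite positions. Add also the hyperplane $k_1=k_m$.

Now let $(k,y)$ be a solution with $k\notin\mathcal H$. The subgroup of its coset contains $m$ vectors with linearly independent projections. These vectors span the graph of a linear map $M:\bbR^m\to\bbR^{m'}$, and
\begin{equation}\label{eq:identity}
f_\xi(a)=g\big(y+M(\xi-k)\big)
\end{equation}
holds for $\xi$ in a translate of a full-rank lattice. By Fact~\ref{f:exp}, it holds for all $\xi\in\bbR^m$.

\emph{Step 4: the identity only permutes the variables.} By \eqref{eq:onept} and the activity of $a$, the frequencies of $f^{(m)}(a)$ include a positive multiple of every coordinate vector. By \eqref{eq:identity}, each is the image under $M^T$ of a frequency of $g$. Hence $m'=m$, the map $M$ is invertible, and the frequencies of $g$ span $\bbR^m$. In particular, $k'=y$ is finite. Also $L$ has no link $\bbI$, since otherwise $g$ would depend on two of its variables only through their sum.

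Thus \eqref{eq:onept} applies to $g$ as well. Both sets of frequencies generate the cone $\bbR^m_{\ge0}$, and $M^T$ maps one set bijectively onto the other. So $M$ is a permutation matrix times a positive diagonal matrix. This means that, for some permutation $\pi$, argument number $\pi(i)$ of $g$ in \eqref{eq:identity} is $\lambda_i\xi_i+c_i$ with $\lambda_i>0$.

Sending the other variables to infinity gives $e_a(\xi_i)=e_b(\lambda_i\xi_i+c_i)$. Since $e_a=e_b$, comparison of the largest frequencies gives $\lambda_i=1$. Strict monotonicity then gives $c_i=0$. Consequently $k'_{\pi(i)}=k_i$ and, with $D_{ji}:=D_{ij}$,
\begin{equation}\label{eq:perm}
D_{ij}(\text{chain},a)=D_{\pi(i)\pi(j)}(L,b)\qquad(i\ne j).
\end{equation}
Summing gives $\Sigma(L,b)=\Sigma(\text{chain},a)\ge\Sigma(\text{chain},b)$. By \eqref{eq:extremal}, $L$ is the chain.

\emph{Step 5: the permutation is the identity or the reversal.} By \eqref{eq:twopt}, $D_{ij}(\text{chain},a)=h_a(|i-j|)$, where $h_a(1)=U_a$ and $h_a(r)=C_a(2-r)$ for $r\ge2$. Define $h_b$ likewise. These functions do not depend on $m$. Equation \eqref{eq:perm} becomes
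\[
h_a(|i-j|)=h_b(|\pi(i)-\pi(j)|).
\]
If $C_a$ is constant, then $h_a$ takes exactly two values. If it is not, then $h_a(2)<h_a(3)<h_a(4)$. So $C_a$ and $C_b$ are either both constant or both nonconstant.

If both are constant, \eqref{eq:strict} shows that $h_a$ and $h_b$ attain their maxima exactly at $r=1$. Then $\pi$ is an automorphism of the path on $m$ vertices, so it is the identity or the reversal.

Otherwise there is an $r_0$, independent of $m$, such that $h_a(r)>h_a(r')$ and $h_b(r)>h_b(r')$ whenever $r\ge r_0$ and $r'<r$. Let $m\ge2r_0+1$. The largest value occurs only for the pair $\{1,m\}$. So, after composing with the reversal if necessary, $\pi$ fixes $1$ and $m$. Sorting the values with $i=1$ in decreasing order gives $\pi(j)=j$ for $j>r_0$. Sorting those with $i=m$ gives $\pi(j)=j$ for $j\le m-r_0$. These two ranges cover all $j$.

If $\pi$ is the identity, \eqref{eq:identity} gives (a). If it is the reversal, \eqref{eq:identity} gives (b). \qed

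\subsection{Finitely many copies suffice}\label{a:finite}

For a positive definite pair, the eigenvalues of $\rho-t\sigma$ can be labelled as analytic functions of $t\in\bbR$ \cite[Chapter II]{Kato}. Each is strictly decreasing and has exactly one zero, which is an eigenvalue of $\sigma^{-1}\rho$. Let $Z_{t_0}$ be the sum of those functions that vanish at $t_0$. Then
\[
\varphi(t)=\sum_{t_0>t}Z_{t_0}(t).
\]
Descending through the finitely many zeros shows that two pairs have the same $\varphi$ if and only if, for every $t_0$, their functions $Z_{t_0}$ have the same Taylor coefficients at $t_0$.

The contour calculation in Appendix~\ref{a:taylor} applies to $Z_{t_0}(t_0-s)$. Its $l$-th coefficient is the first residue in \eqref{eq:res}, with $K=t_0\sigma-\rho$. This is a rational function of $t_0$ and the matrix entries on each set where $\det(z+K)$ has a fixed order of vanishing at $z=0$.

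Fix the two support dimensions, for which there are finitely many choices. Parametrize each pair as $(B\operatorname{diag}(\tau)B^\dagger,\,BB^\dagger)$, using real and imaginary parts as coordinates. Let $\mathcal U$ be the set of parameters that describe two pairs of positive definite states for which Theorem~\ref{thm:main}(iv) fails. It is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}.

For the $n$-th tensor powers, the relevant points $t_0$ are the monomials of degree $n$ in the entries of $\tau$, or in those of $\tau'$. Consider the condition that the $l$-th Taylor coefficients agree at these points for all $n,l\le N$. On $\mathcal U$ it is described by a constructible set $\mathcal C_N$, that is, a Boolean combination of real algebraic sets. We may take these sets to be decreasing in $N$. The implication (i)$\Rightarrow$(iv), already proved, says that $\mathcal U\cap\bigcap_N\mathcal C_N=\emptyset$.

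Suppose that every $\mathcal U\cap\mathcal C_N$ is nonempty. Their Zariski closures decrease, so they stabilize. Let $\mathcal Z$ be an irreducible component of the limit. Each $\mathcal U\cap\mathcal C_N\cap\mathcal Z$ is Zariski dense in $\mathcal Z$. Since $\mathcal C_N$ is constructible, $\mathcal Z\setminus\mathcal C_N$ lies in a proper algebraic subset of $\mathcal Z$, which has smaller dimension. The semialgebraic set $\mathcal U\cap\mathcal Z$ has the same dimension as its Zariski closure $\mathcal Z$ \cite{BCR}. It therefore cannot be covered by countably many algebraic sets of smaller dimension. So some point of $\mathcal U$ lies in every $\mathcal C_N$, a contradiction.

Hence $\mathcal U\cap\mathcal C_N=\emptyset$ for some $N$. Equality of the regions for $n\le N$ places the parameters in $\mathcal C_N$, and so forces (iv). Let $N(d)$ be the largest of these integers over the finitely many support dimensions. \qed

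\end{document}
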